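\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ksym}{k_{\mathrm{sym}}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}

\title{How many statistics determine the aggregate expert error?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard closed-form bounds on the optimal error of a panel of
conditionally independent binary experts depend on the panel through a few
sums or products over its members. We ask how many such statistics are
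needed to determine the error within a factor of $2$ whenever it exceeds
$\eps$. Up to a factor of order $\log\log(1/\eps)$, the answer is
$\sqrt{\log(1/\eps)}$ for symmetric experts and $\log(1/\eps)$ for general
ones, uniformly in the size of the panel. Thus asymmetry squares the number
of statistics. Every fixed list of statistics leaves a gap that is
polynomial in the error, regardless of computational resources. We also
treat the total variation distance between Bernoulli products: the best
approximation factor achievable with $k$ statistics, down to level $\eps$,
is $\eps^{-\Theta(1/k)}$ up to absolute constants.
\end{abstract}

\section{Introduction}

A hidden bit $Y$ equals $1$ with probability $\theta\in(0,1)$, and $n$
experts report bits $X_1,\ldots,X_n$, which are independent given $Y$.
Expert $i$ is described by a sensitivity and a specificity,
\[
\psi_i=\P(X_i=1\mid Y=1),\qquad \eta_i=\P(X_i=0\mid Y=0),
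\]
both in $(0,1)$. We call the list $A=(\psi_i,\eta_i)_{i\le n}$ a
\emph{panel}, and we call it \emph{symmetric} if $\psi_i=\eta_i=:p_i$ for
all $i$. Let $P$ and $Q$ be the laws of the reports given $Y=1$ and $Y=0$.
The best rule for guessing $Y$ errs with probability
\begin{equation}\label{eq:err}
\err_\theta(A)=\sum_{x\in\{0,1\}^n}\min\{\theta P(x),(1-\theta)Q(x)\}.
\end{equation}

\citet{KA25} bound this sum of $2^n$ terms from both sides. Like their
predecessors, they reduce the panel to a few sums and products over the
experts, and the ratio between their two bounds is unbounded. In this paper
we find, up to a doubly logarithmic factor, how many sums and products it
takes to make the ratio bounded.

\paragraph{Motivation.}
A formula built from such statistics is convenient because each expert is
examined on its own, and two panels are merged by combining a few numbers.
One would like to know whether a better choice of statistics could close the
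gap, and whether the weaker estimates available for asymmetric experts
reflect a real obstacle.

\paragraph{Definitions.}
We write $\bar u=1-u$, $[n]=\{1,\ldots,n\}$, and $\wedge,\vee$ for minimum
and maximum. For a vector $w$ and a set $S$, we put $w(S)=\sum_{i\in S}w_i$.
We let $\TV(A)=\frac12\nrm{P-Q}_1$. Throughout, $L=\log(1/\eps)$, and $c,C$
denote positive absolute constants.

A \emph{product statistic} is a function of panels of the form
\[
A\mapsto\prod_{i=1}^n\phi(\psi_i,\eta_i),
\qquad \phi:(0,1)^2\to\mathbb C\ \text{ continuous}.
\]
By exponentiation, this covers every sum $\sum_i\phi(\psi_i,\eta_i)$ with
$\phi$ real and continuous, including $n$ itself. A list $\Phi$ of $k$
product statistics \emph{determines the error down to $\eps$} if
\begin{equation}\label{eq:def}
\Phi(A)=\Phi(B)\quad\Longrightarrow\quad
\err_\theta(A)\vee\eps\le2\,(\err_\theta(B)\vee\eps)
\quad\text{for all }\theta.
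\end{equation}
Equivalently, some function $G$ satisfies
$G(\theta,\Phi(A))\le\err_\theta(A)\vee\eps\le2G(\theta,\Phi(A))$ for all
$\theta$ and $A$. Let $k(\eps)$ be the least length of such a list, and let
$\ksym(\eps)$ be the least length when only symmetric panels are considered.
There is no restriction on $n$ or on $G$.

\begin{remark}
Some regularity of $\phi$ has to be assumed. If the values of $\phi$ were
linearly independent over $\mathbb Q$, one sum would encode the whole panel.
\end{remark}

\section{Background and related work}

For symmetric experts, put $w_i=\log(p_i/\bar p_i)$. The bounds of
\citet{BK15} use the single statistic $\sum_i(p_i-\frac12)w_i$. Those of
\citet{GLZ16} and \citet{MTJ19} use $\beta=\prod_i2\sqrt{p_i\bar p_i}$ and
$\sum_iw_i^2$. In the form obtained by \citet{KA25}, they read
\begin{equation}\label{eq:KA}
(\theta\wedge\bar\theta)\,\beta\,e^{-\nrm{w}_2/2}
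\le\err_\theta(A)\le\sqrt{\theta\bar\theta}\,\beta .
\end{equation}
The same paper extends \eqref{eq:KA} to general panels, with
$(\psi_i+\eta_i)/2$ in place of $p_i$ and $\nrm{w}_1$ in place of
$\nrm{w}_2$. It shows that the Euclidean norm cannot be retained there, and
raises the possibility that the remaining gaps have a computational origin.

More is known about $\TV(A)=1-2\err_{1/2}(A)$. \citet{K25} showed that
$\TV(A)$ is of order $1\wedge\nrm{p-\bar p}_2$ for symmetric panels, whereas
in general the marginal distances leave a gap of order $\sqrt n$.
Constant-factor formulas were later found by \citet{S26} and by
\citet{AKVZ26}. Such estimates do not control the relative size of a small
error probability. \citet{CCY26} characterize the $f$-divergences that
tensorize exactly. We are not aware of earlier bounds on $k(\eps)$ or
$\ksym(\eps)$.

Several of our tools have precedents. The use of the Borsuk--Ulam theorem
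against continuous encodings goes back at least to \citet{DHM89}.
\citet{WFEOP22} show that some symmetric functions of $n$ variables cannot
be approximated through fewer than $n$ continuous sums. Fourier inversion
and exponential tilting of the log-likelihood ratio are used in privacy
accounting \citep{ZDW22,A22}. Matching power sums on short intervals is
familiar from the additive approximation of Poisson binomial laws
\citep{R01,DP15}; here we need relative accuracy at exponentially small
values. Our kernel is a periodic version of a construction of \citet{I34},
and Lemma~\ref{lem:tri} is in the spirit of the rank bounds of \citet{A09}.

\section{Main results}

Our answer to the question in the title is the following.

\begin{theorem}\label{thm:main}
For all sufficiently small $\eps$, with $L=\log(1/\eps)$,
\[
cL\le k(\eps)\le CL\log L,
\qquad
c\sqrt L\le\ksym(\eps)\le C\sqrt L\log L .
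\]
\end{theorem}

The four inequalities are consequences of the next four theorems. The general
upper bound comes with an explicit formula. For $t\in\R$ and
$z=\frac12+\ii t$, put
\[
\beta_\theta(t)=\theta^{z}\bar\theta^{\,1-z}\prod_{i=1}^n
\left(\psi_i^{z}\bar\eta_i^{\,1-z}+\bar\psi_i^{\,z}\eta_i^{1-z}\right).
\]
Thus $\beta_\theta(0)$ is the Bhattacharyya bound.

\begin{theorem}\label{thm:ub}
For $\eps,\delta\in(0,1/3]$ there are an integer
$d\le C\frac L\delta\log\frac L\delta$ and real numbers $c_{-d},\ldots,c_d$
such that, for every panel and every $\theta$,
\[
(1-\delta)\err_\theta(A)
\le\sum_{|j|\le d}c_j\,\beta_\theta\!\left(\frac{\pi j}{2L}\right)
\le(1+\delta)(\err_\theta(A)+\eps).
\]
\end{theorem}

Taking $\delta=1/5$ and replacing $\eps$ by $\eps/3$ gives \eqref{eq:def},
so $k(\eps)\le CL\log L$. No other choice of statistics does much better:

\begin{theorem}\label{thm:lb}
For every list $\Phi$ of $k\ge1$ product statistics there are panels $A,B$,
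of the same size $n\le Ck^3$, with $\Phi(A)=\Phi(B)$ and
\[
\err_{1/2}(A)\ge5\err_{1/2}(B),\qquad \err_{1/2}(B)\ge e^{-Ck}.
\]
\end{theorem}

This contradicts \eqref{eq:def} unless $e^{-Ck}<\eps$, so $k(\eps)\ge cL$.
The experts in the proof rarely report $1$, and are very reliable when they
do. Symmetric experts cannot behave in this way, and for them far fewer
statistics are enough:

\begin{theorem}\label{thm:ub-sym}
For sufficiently small $\eps$, there is a list of at most $C\sqrt L\log L$
real sums $\sum_i\phi(p_i)$, with each $\phi$ continuous, that determines
the error of symmetric panels down to $\eps$.
\end{theorem}

\begin{theorem}\label{thm:lb-sym}
Let $\Phi$ be a list of $k\ge1$ product statistics, let $N=2k+3$, and let
$\Delta\ge1$. There are symmetric panels $A,B$ of size $N+1$ with
$\Phi(A)=\Phi(B)$ and
\[
\err_{1/2}(A)\ge\tfrac14e^{2\Delta}\err_{1/2}(B),\qquad
\err_{1/2}(B)\ge e^{-13N^2\Delta}.
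\]
\end{theorem}

The choice $\Delta=2$ gives $\ksym(\eps)\ge c\sqrt L$ and completes
Theorem~\ref{thm:main}.

For total variation we obtain the whole trade-off. Let $\lambda_k(\eps)$ be
the infimum of the numbers $\lambda$ for which some list $\Phi$ of $k$
product statistics satisfies
$\TV(A)\vee\eps\le\lambda\,(\TV(B)\vee\eps)$ whenever $\Phi(A)=\Phi(B)$.

\begin{theorem}\label{thm:tv}
For all $k\ge1$ and $\eps\in(0,1)$,
\[
\tfrac16\,\eps^{-1/(8k+9)}\le\lambda_k(\eps)\le C\eps^{-1/k}.
\]
\end{theorem}

The new part is the lower bound; the upper bound follows quickly from
\citet{AKVZ26}. Their estimate is the root of an equation involving a
one-parameter family of product statistics. Theorem~\ref{thm:tv} shows that
no finite family can replace it, although a single statistic suffices in the
symmetric case.

\paragraph{Tightness and counterexamples.}
Letting $\Delta\to\infty$ in Theorem~\ref{thm:lb-sym} produces symmetric
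panels of $2k+4$ experts, with equal statistics, such that
$\err_{1/2}(B)\to0$ and
\[
\err_{1/2}(A)\ge\tfrac14\err_{1/2}(B)^{1-c/k^2}.
\]
Hence no fixed list of statistics determines even the exponent of the error
to first order. All of our lower bounds hold at $\theta=1/2$, so letting the
statistics depend on $\theta$ does not help. If $\theta$ is instead left
free, the proof of Theorem~\ref{thm:lb-sym} applies to any continuous map
from panels of size $N$ to $\mathbb C^k$. Its coordinates may then include
order statistics or the Chernoff information. We do not know whether the
factors $\log L$ in Theorem~\ref{thm:main} are necessary.

\paragraph{Algorithmic aspects.}
Exact evaluation of $\TV(A)$, and hence of \eqref{eq:err}, is \#P-hard
\citep{B23}, while $\TV(A)$ admits efficient relative approximation
\citep{FLL24,ABG26}. Once the $c_j$ are tabulated, the formula in
Theorem~\ref{thm:ub} costs $O(nd)$ arithmetic operations and complex powers.
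It needs one pass over the experts, and $\theta$ may be supplied afterwards.
Our lower bounds place no limit on the cost of computing $G$. Gaps such as
the one in \eqref{eq:KA} would therefore remain even if computation were
free.

\section{Proofs}

We use the identity $u\wedge v=\sqrt{uv}\,e^{-\frac12|\log(u/v)|}$ as in
\citet{KA25}. Three lemmas are deferred to Section~\ref{sec:aux}.

\subsection{Proof of Theorem \ref{thm:ub}}

Put $\mu(x)=\sqrt{\theta P(x)\bar\theta Q(x)}$ and
$\Lambda(x)=\log\frac{\theta P(x)}{\bar\theta Q(x)}$. Then
\[
\err_\theta(A)=\sum_x\mu e^{-|\Lambda|/2},\qquad
\beta_\theta(t)=\sum_x\mu e^{\ii t\Lambda},\qquad
\sum_x\mu e^{|\Lambda|/2}\le1 .
\]
The last relation gives $\mu(|\Lambda|>2L)\le\eps$. Let $a=L/\pi$ and
$f(\omega)=\exp(-a\operatorname{dist}(\omega,2\pi\mathbb Z))$. The value
$f(\pi\Lambda/(2L))$ lies in $[e^{-|\Lambda|/2},1]$, and it equals
$e^{-|\Lambda|/2}$ when $|\Lambda|\le2L$. Hence
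\[
\err_\theta(A)\le\sum_x\mu\,f\!\left(\frac{\pi\Lambda}{2L}\right)
\le\err_\theta(A)+\eps .
\]
It suffices to find an even real trigonometric polynomial
$\sum_{|j|\le d}c_je^{\ii j\omega}$ that is everywhere within $\delta f$
of $f$.

The function
$F_m(\omega)=\big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\big)^2$ is a
nonnegative trigonometric polynomial of degree $m-1$. On $[-\pi,\pi]$ it
satisfies
\[
1-\frac{m^2\omega^2}{12}\le F_m(\omega)\le1\wedge\frac{\pi^2}{m^2\omega^2}.
\]
Let $b=\lceil740a/\delta\rceil$ and
$K_0=\prod_{j=1}^bF_{\lceil b/j\rceil}$, which has degree at most
$b(1+\log b)$. Since $\lceil b/j\rceil\le2b/j$, we have
$K_0(\omega)\ge1-b^2\omega^2$, and so $\int_{-\pi}^\pi K_0\ge1/b$. Each
factor with $j\le b|\omega|/(e\pi)$ is at most $e^{-2}$, so
$K_0(\omega)\le e^{2-b|\omega|/5}$ on $[-\pi,\pi]$. The probability density
$K=K_0/\int K_0$ therefore satisfies
\[
\int_{-\pi}^\pi K(\omega)\big(e^{a|\omega|}-1\big)d\omega
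\le2e^2b\left(\frac1{b/5-a}-\frac1{b/5}\right)
\le\frac{100e^2a}b\le\delta .
\]
As $\log f$ is $a$-Lipschitz, the periodic convolution $f*K$ satisfies
$|f*K-f|\le\delta f$. It is the required polynomial. \qed

\subsection{Proof of Theorem \ref{thm:lb}}

Append $\prod_i\eta_i$ to the list. Let $N=8k+6000$ and $\rho=1/(6N^2)$. For
$\ell\in I=[24N,33N]$, let $\mathbf e(\ell)$ be the expert with
\[
\psi/\bar\psi=\rho,\qquad\bar\eta/\eta=\rho e^{-\ell},
\]
and put $\ell_s=24N+9s$ for $s\in[N]$. Lemma~\ref{lem:real} supplies a
subspace $V\subseteq\R^N$ of codimension at most $2k+3\le N/4$. Take
$z\in V$ and $t\in[N]$ from Lemma~\ref{lem:tri}, and let $A_+,A_-$ be the
panels that Lemma~\ref{lem:real} assigns to $z/\rho$. Their common size
satisfies $n\rho\le\nrm{z}_1+1\le22N$.

The numbers $Z=(1+\rho)^n$ and $Z'=1/\prod_i\eta_i$ are the same for both
panels, and $1\le Z'\le Z\le e^{22N}$. Consider either panel, and let its
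experts be $\mathbf e(y_1),\ldots,\mathbf e(y_n)$. If $S$ is the set of
experts reporting $1$, then
\[
P(x)=\rho^{|S|}/Z,\qquad Q(x)=\rho^{|S|}e^{-y(S)}/Z'.
\]
Choose $\theta$ so that $\bar\theta/Z'=e^{\ell_t}\theta/Z$. Then
$\theta<1/2$ and $\theta/Z=1/(Z+e^{\ell_t}Z')\ge\frac12e^{-55N}$. Moreover,
\[
\err_\theta=\frac\theta Z\,H,\qquad
H=\sum_{S\subseteq[n]}\rho^{|S|}\big(1\wedge e^{\ell_t-y(S)}\big)\ge1.
\]
The panel $A_+$ contains $20/\rho$ copies of $\mathbf e(\ell_t)$, so
$H(A_+)\ge21$. For $A_-$ we separate the empty set, the singletons prescribed
by $z$, the at most $6N^2$ other singletons, and the larger sets:
\[
H(A_-)\le1+\sum_{s\ne t}|z_s|\big(1\wedge e^{9(t-s)}\big)+6N^2\rho
+e^{33N}\sum_{r\ge2}\big(22Ne^{-24N}\big)^r\le4 .
\]

To remove the bias, add to both panels one expert with
$\bar\psi_0=\theta/\bar\theta$. The statistics remain equal, and the unbiased
error of either enlarged panel is
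\[
\tfrac12\nrm{\bar\psi_0P\wedge\eta_0Q}_1
+\tfrac12\nrm{\psi_0P\wedge\bar\eta_0Q}_1
\ \longrightarrow\ \frac{\err_\theta(A_\pm)}{2\bar\theta}
\qquad\text{as }\eta_0\to1 .
\]
For $\eta_0$ close to $1$, the ratio of the two errors exceeds $5$ and both
exceed $e^{-56N}$. \qed

\subsection{Proof of Theorem \ref{thm:ub-sym}}

The plan is to record the largest weights individually and to summarize the
others by a few power sums on each of about $\sqrt L$ short intervals. We
assume throughout that $L$ is large.

In this proof $w_i=|\log(p_i/\bar p_i)|$. With independent uniform signs
$\sigma_i$, we have
\begin{equation}\label{eq:rad}
\err_\theta(A)=\sqrt{\theta\bar\theta}\;\beta\;\E e^{-|W-\tau|},\qquad
W=\tfrac12\sum_i\sigma_iw_i,\qquad\tau=\tfrac12\log(\bar\theta/\theta),
\end{equation}
where $\beta=\prod_i1/\cosh(w_i/2)$.

\paragraph{The statistics.}
Set
\[
T=\log L,\quad h=\frac1{40T},\quad J=\lceil\sqrt L\rceil,\quad
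\rho=L^{-3},\quad d=\lceil15\log_2L\rceil,\quad
d'=\Big\lceil\frac{10L}{Jh}\Big\rceil.
\]
For a closed interval $I$, let $\kappa_I(w)$ be the length of
$I\cap(-\infty,w]$; this is continuous in $w$. Let $I_0=[0,h]$,
$I_j=[jh+\rho,(j+1)h]$ for $0<j<J$, and $I_J=[Jh+\rho,\infty)$. We record
$n$, $\log\beta$, and the sums
\begin{align*}
&\nu_j=\rho^{-1}\sum_i\kappa_{[jh,\,jh+\rho]}(w_i) &&(j\in[J]),\\
&\sum_i\kappa_{I_j}(w_i)^l &&(0\le j<J,\ l\in[d]),\\
&\sum_i\kappa_{I_J}(w_i)^l &&(l\in[d']).
\end{align*}
There are $O(\sqrt L\log L)$ of them.

Let two panels share these values; primes on weights and random variables
will refer to the second panel. If $\beta\le\eps$, both errors are at most
$\eps$ and \eqref{eq:def} holds. Otherwise the inequality
$\log\cosh(w/2)\ge(w\wedge w^2)/10$ gives, for both panels,
\begin{equation}\label{eq:budget}
\sum_iw_i\wedge w_i^2\le10L .
\end{equation}
Thus at most $10L/h^2\le L^{3/2}$ weights exceed $h$, and at most $d'$
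exceed $Jh$.

\paragraph{Division into blocks.}
Sort the weights of each panel in decreasing order. Put $n_0=n$,
$n_j=\lfloor\nu_j\rfloor$ for $j\in[J]$, and $n_{J+1}=0$. For $j\in[J]$,
both panels satisfy
\[
\#\{i:w_i\ge jh+\rho\}\le n_j\le\#\{i:w_i>jh\}.
\]
In particular the $n_j$ are nonincreasing. For $0\le j\le J$, let block $j$
consist of the indices $n_{j+1}<i\le n_j$. Every weight in block $j$ is
within $\rho$ of $I_j$, and we move it to the nearest point of $I_j$. Only
weights exceeding $h$ move, so $W$ changes by at most $L^{-3/2}$, and the
expectation in \eqref{eq:rad} changes by a factor $1+o(1)$.

In the recorded sums for $I_j$, each index $i\le n_{j+1}$ contributes
$|I_j|^l$ and each index $i>n_j$ contributes $0$. Hence, after the move, the
two $j$th blocks have the same size and the same first $d$ power sums, for
each $j<J$. The $J$th blocks have at most $d'$ elements and $d'$ equal power
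sums, so they coincide by Newton's identities.

Let $\Xi$ be standard Gaussian and put
\begin{equation}\label{eq:g}
g(x)=\E e^{-|x+\Xi/4|},\qquad\text{so that}\qquad
0.8\,e^{-|x|}\le g(x)\le1.1\,e^{-|x|}.
\end{equation}
Here the lower bound is Jensen's inequality, and the upper bound follows from
$\E e^{\pm\Xi/4}=e^{1/32}$. We show below that replacing one block $j<J$ by
its counterpart changes $\E g(W-\tau)$ by a factor $1+O(L^{-2})$, whatever
the other blocks are. After $J$ replacements, \eqref{eq:rad} and
\eqref{eq:g} show that the ratio of the errors is at most $1.1/0.8+o(1)<2$,
as required.

Conditioning on the signs outside the block only shifts $\tau$. It therefore
suffices to verify conditions (i)--(iii) of Lemma~\ref{lem:comp} for each
block. Below, $z=s+\ii t$ with $|s|\le1$ and $|t|\le T$, so that
$|z|h\le1/20$.

\paragraph{The blocks $0<j<J$.}
Write the weights as $jh+\rho+u_i$, with $u_i\in[0,h]$ for
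$i\in[m]$, where $m\le L^{3/2}$. If $m\le d$, the two blocks coincide, so
assume $m>d$. Let $S=\{i\in[m]:\sigma_i=1\}$ and condition on $|S|=r$. Up to
the same additive constant, the two blocks contribute $U=u(S)$ and
$U'=u'(S)$ to $W$, where $S$ is a uniform $r$-subset. Condition (ii) is
clear.

For (i), put $\Pi(y,z)=\prod_{i\le m}(1+ye^{zu_i})$, and define $\Pi'$ in the
same way from $u'$. We claim that
\begin{equation}\label{eq:Pi}
|\Pi(y,z)-\Pi'(y,z)|\le4m2^{-d}\,\Pi(|y|,s),\qquad y\in\mathbb C .
\end{equation}
Suppose first that $|1+y|\ge(1+|y|)/4$. The function
$\zeta\mapsto\log\big(1+\frac y{1+y}(e^\zeta-1)\big)$ is then analytic and
bounded by $1$ on $|\zeta|\le1/10$. On $|\zeta|\le1/20$ it is within $2^{-d}$
of its Taylor polynomial of degree $d$. As the power sums agree,
$\Pi'=\Pi e^\xi$ with $|\xi|\le2m2^{-d}\le1$. Together with
$|\Pi(y,z)|\le\Pi(|y|,s)$, this gives \eqref{eq:Pi}. Suppose instead that
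$|1+y|<(1+|y|)/4$. Every factor of $\Pi(y,z)$ and $\Pi'(y,z)$ then has modulus
at most $0.31(1+|y|)$, and every factor of $\Pi(|y|,s)$ is at least
$0.95(1+|y|)$. Since $m>d$, \eqref{eq:Pi} holds again.

The coefficient of $y^r$ in $\Pi(y,z)$ is $\binom mr\E e^{zU}$. By Newton's
inequalities, the positive coefficients of $\Pi(\cdot,s)$ are log-concave. So
there is $R>0$ for which the $r$th term is the largest of the $m+1$ terms of
$\Pi(R,s)$. Cauchy's estimate on $|y|=R$, applied to \eqref{eq:Pi}, gives
\[
|\E e^{zU}-\E e^{zU'}|\le4m(m+1)2^{-d}\,\E e^{sU}\le L^{-10}\,\E e^{sU}.
\]

For (iii), draw $S$ and $\tilde S$ independently from the tilted law, which
is proportional to $e^{su(S)}$ on $r$-subsets. Order $S\setminus\tilde S$
and $\tilde S\setminus S$ independently and uniformly at random. Exchange
their elements one pair at a time to form a path
$S=S_0,S_1,\ldots,S_m=\tilde S$, which stays at $\tilde S$ once it arrives.
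Given $S\cap\tilde S$ and $S\cup\tilde S$, the set $S$ contains a uniformly
random half of the symmetric difference. By permutation symmetry, so does
each $S_l$. Hence each $S_l$ has the law of $S$. If $M$ is a median of $U$
under the tilted law, then $u(S)\le M\le u(\tilde S)$ with probability at
least $1/4$. On this event some $u(S_l)$ is within $h$ of $M$. The union
bound gives
\[
\P_s(|U-M|\le h)\ge\frac1{4(m+1)}\ge L^{-2}.
\]

\paragraph{The block $j=0$.}
Now $U=\frac12\sum_i\sigma_iw_i$, where the sum is over the block, $w_i\le h$,
and $\sum_iw_i^2\le10L$ by \eqref{eq:budget}. The same holds for $U'$. We
have $\E e^{zU}=\prod_i\cosh(zw_i/2)$. The function $\log\cosh\zeta$ is
analytic and bounded by $1$ on $|\zeta|\le1$. On $|\zeta|\le1/40$ it is
therefore within $2^{-d}|\zeta|^2$ of its Taylor polynomial of degree $d$.
Thus $\E e^{zU'}=e^\xi\,\E e^{zU}$ with $|\xi|\le20LT^22^{-d}$, which
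gives (i).

Under the tilted law the signs remain independent, with means
$\tanh(sw_i/2)$. The mean and variance of $U$, and likewise of $U'$, are then
at most $10L$ in absolute value. This gives (ii).

For (iii), let $q=\P_s(|U-M|\le2)$; we may assume $q\le1/4$. Let $F$ be
$U-M$ clipped to $[-1,1]$. Each of the values $\pm1$ has probability at least
$1/4$, so $\operatorname{Var}_sF\ge1/2$. Resampling $\sigma_i$ changes $F$ by
at most $w_i$, and leaves it unchanged if $|U-M|>2$. The Efron--Stein
inequality gives $\operatorname{Var}_sF\le\frac12q\sum_iw_i^2\le5Lq$. Hence
$q\ge1/(10L)$. \qed

\subsection{Proof of Theorem \ref{thm:lb-sym}}

For $\xi\in\R^N$ with $\nrm{\xi}_\infty=1$, let $A(\xi)$ be the symmetric
panel with
\[
\log(p_i/\bar p_i)=w_i(\xi)=\Delta(8N+4i-2+\xi_i)\in[8N\Delta,12N\Delta],
\qquad i\in[N].
\]
The map $\xi\mapsto(\Phi(A(\xi)),\prod_ip_i,\prod_i\bar p_i)$ is continuous
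and takes values in $\R^{N-1}$. By the Borsuk--Ulam theorem it agrees at some
pair $\pm\xi$. Choose $t$ with $|\xi_t|=1$, put $\tau=w_t(\xi)$, and define
$\theta$ and $m$ by
\[
m=\theta e^{-\tau}\prod_ip_i=\bar\theta e^{\tau}\prod_i\bar p_i .
\]
Indexing an outcome by the set $S$ of experts reporting $0$, we find that
both panels $A(\pm\xi)$ satisfy
\[
\err_\theta=m\sum_{S\subseteq[N]}e^{-|w(S)-\tau|}.
\]
For $A(\xi)$ the sum is at least $1$, because of $S=\{t\}$. For $A(-\xi)$,
the distance $|w(S)-\tau|$ equals $2\Delta$ if $S=\{t\}$. It is at least
$(4|s-t|-2)\Delta$ if $S=\{s\}$ with $s\ne t$, at least $8N\Delta$ if $S$ is
empty, and at least $2rN\Delta$ if $|S|=r\ge2$. The sum is thus at most
\[
e^{-2\Delta}+\frac{2e^{-2\Delta}}{1-e^{-4\Delta}}+e^{-8N\Delta}
+\sum_{r\ge2}\big(Ne^{-2N\Delta}\big)^r\le4e^{-2\Delta}.
\]
Since $\sum_iw_i\ge2\tau$, we have $\bar\theta\ge1/2$. The empty set alone
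then shows that both errors are at least
$\bar\theta\prod_i\bar p_i\ge2^{-N-1}e^{-12N^2\Delta}\ge e^{-13N^2\Delta}$.

Finally, add to both panels a symmetric expert with $p_0=\theta$. The
statistics remain equal. The unbiased error becomes
$\frac12(\err_\theta+\err_{\bar\theta})$, which equals $\err_\theta$ by
symmetry. \qed

\subsection{Proof of Theorem \ref{thm:tv}}

Let $P_i,Q_i$ be the marginals of $P,Q$. For $t>0$, consider the product
statistic
\[
\Psi(t)=\prod_{i=1}^n\frac12\sum_{x\in\{0,1\}}
\sqrt{(P_i(x)+Q_i(x))^2+(P_i(x)-Q_i(x))^2/t^2}.
\]
If $P\ne Q$, it is strictly decreasing in $t$, and we let $t_*$ solve
$\Psi(t_*)=\sqrt e$. If $P=Q$, put $t_*=0$.
\citet[Theorem 1.2]{AKVZ26} prove that
$c(1\wedge t_*)\le\TV(A)\le C(1\wedge t_*)$. The $k$ values
$\Psi(\eps^{j/k})$, $j\in[k]$, determine $(1\wedge t_*)\vee\eps$ within a
factor $\eps^{-1/k}$. This proves the upper bound.

For the lower bound, fix $k$ statistics, and let $N=2k+2$ and
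$b=\eps^{-1/(4N+1)}$. We must show that the factor is at least $b/6$, and may
assume $b\ge2$. Put $\ell_s=b^{-4s}$ for $s\in[N]$. For small $\rho>0$ and
$\ell\in[\ell_N,\ell_1]$, let $\mathbf e(\ell)$ be the expert with
$\bar\eta=\rho$ and $\psi=\rho(1+\ell)$.

The subspace in Lemma~\ref{lem:real} contains some $z\ne0$. Choose $t$ to
maximize $|z_t|b^{-6t}$, and rescale so that $z_t=1$. Then
$|z_s|\le b^{6(s-t)}$ for all $s$, whence
\[
\sum_{s<t}|z_s|\ell_s\le\frac{\ell_t}{b^2-1},\qquad
\sum_{s>t}|z_s|\ell_s^2\le\frac{\ell_t^2}{b^2-1}.
\]
Let $A_\pm$ be the panels assigned to $z/\rho$. The expert $\mathbf e(\ell)$
has total variation $\rho\ell$ and Kullback--Leibler divergence at most
$\rho\ell^2/\bar\rho$. In $A_-$, apply Pinsker's inequality to the prescribed
copies of $\mathbf e(\ell_s)$ with $s>t$, and subadditivity of total variation
to the remaining experts. This gives
\[
\TV(A_-)\le\frac{\ell_t}{\sqrt{2\bar\rho\,(b^2-1)}}
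+\frac{\ell_t}{b^2-1}+6N^2\rho\le\frac{2\ell_t}b .
\]
In $A_+$, consider the event that $m=\lfloor1/\rho\rfloor$ copies of
$\mathbf e(\ell_t)$ all report $0$. It shows that
\[
\TV(A_+)\ge(1-\rho)^m-(1-\rho-\rho\ell_t)^m\ge\ell_t/3 .
\]
The last step of each display holds for all $t\in[N]$ once $\rho$ is small
enough; for the second, note that $e^{-1}(1-e^{-\ell})>\ell/3$ when
$0<\ell\le1/16$. Since $\ell_t\ge b\eps$, we obtain
$\TV(A_+)\ge\frac b6(\TV(A_-)\vee\eps)$. \qed

\subsection{Auxiliary Lemmata}\label{sec:aux}

The first lemma turns a linear dependence among experts into two panels whose
statistics agree exactly. We write $z^\pm=(\pm z)\vee0$.

\begin{lemma}\label{lem:real}
Fix $k$ product statistics, a continuous map $\mathbf e:I\to(0,1)^2$ on a
compact interval, and points $\ell_1,\ldots,\ell_N\in I$, where $N\ge2k+2$.
There is a subspace $V\subseteq\R^N$ of codimension at most $2k+1$ with the
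following property. For each $z\in V$ there are panels $A_+,A_-$ of equal size
and with equal statistics, where $A_\pm$ consists of
$\lfloor z_s^\pm\rfloor$ copies of $\mathbf e(\ell_s)$ for each $s\in[N]$, and
at most $6N^2$ further experts from $\mathbf e(I)$.
\end{lemma}

\begin{proof}
If one of the functions $\phi$ vanishes at an expert in $\mathbf e(I)$, we
add that expert to both panels at the end. Each remaining
$\phi\circ\mathbf e$ has a continuous logarithm on $I$. Subtract from each
logarithm its value at $\ell_1$, and collect real and imaginary parts into a
continuous map $\gamma$ with at most $2k$ coordinates and $\gamma(\ell_1)=0$.
It suffices to equalize the sizes of the panels and their sums of $\gamma$.
Let
\[
V=\Big\{z:\ \sum_sz_s=0,\ \sum_sz_s\gamma(\ell_s)=0\Big\}.
\]

Let $K\le N-2$ be the dimension of the span of $\gamma(I)$. Choose a basis
$\gamma(a_1),\ldots,\gamma(a_K)$ of this span whose determinant has maximal
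absolute value, and use it as the coordinate system. By Cramer's rule,
$\nrm{\gamma(\ell)}_\infty\le1$ on $I$. For $z\in V$, the vector
\[
v=-\sum_s\big(\lfloor z_s^+\rfloor-\lfloor z_s^-\rfloor\big)\gamma(\ell_s)
\]
then satisfies $\nrm{v}_\infty\le N$. For $x\in\R^K$, define
\[
\Gamma(x)=\sum_{j=1}^K\Big(\lfloor x_j\rfloor\gamma(a_j)
+\gamma\big(\ell_1+(x_j-\lfloor x_j\rfloor)(a_j-\ell_1)\big)\Big).
\]
This map is continuous, and $\nrm{\Gamma(x)-x}_\infty\le2K$. Thus
$x\mapsto v+x-\Gamma(x)$ maps the cube $\nrm{x-v}_\infty\le2K$ into itself.
Brouwer's theorem gives a point of this cube with $\Gamma(x)=v$.

We have written $v$ as a sum of at most $K(N+2K+2)\le3N(N-2)$ terms
$\pm\gamma(\ell)$. Starting from the prescribed copies, add $\mathbf e(\ell)$
to $A_\pm$ for each such term. The sums of $\gamma$ now agree. Because
$\sum_sz_s=0$, the sizes differ by at most $N+3N(N-2)$, and we equalize them
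with copies of $\mathbf e(\ell_1)$. Each panel has received at most
$6N(N-2)+N+k\le6N^2$ further experts.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $N\ge6000$, and let $V\subseteq\R^N$ be a subspace of codimension at most
$N/4$. There are $z\in V$ and $t\in[N]$ with
\[
z_t=20,\qquad\sum_{s\ne t}|z_s|\big(1\wedge e^{9(t-s)}\big)\le1,\qquad
\nrm{z}_1\le21N .
\]
\end{lemma}

\begin{proof}
Put $a_{ts}=20(1\wedge e^{9(t-s)})$. By rescaling, it suffices to find $t$
and $z\in V$ with $|z_t|>\sum_{s\ne t}(a_{ts}+1/N)|z_s|$. Suppose there are
none. Applying the Hahn--Banach theorem to each functional $z\mapsto z_t$ on
$V$, we obtain a matrix $F$ that annihilates $V$, with $F_{tt}=1$ and
$|F_{ts}|\le a_{ts}+1/N$ for $s\ne t$. Its rank is at most $N/4$. Write
$F=D+E$, where $D_{tt}=1$, $|D_{ts}|\le a_{ts}$ for $s\ne t$, and
$|E_{ts}|\le1/N$.

Multiplying each $D_{ts}$ by $e^{9(s-t)/2}$ is a similarity transformation.
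After it, the off-diagonal entries of each row have absolute sum at most
$40/(e^{9/2}-1)<1/2$. By Gershgorin's theorem, $|\det D|\ge2^{-N}$.

Now expand $\det D=\det(F-E)$ multilinearly in the rows. Terms with more than
$N/4$ rows from $F$ vanish. Rows of $F$ have Euclidean norm at most
$21\sqrt N$, and rows of $E$ have norm at most $N^{-1/2}$. Hadamard's
inequality gives
\[
|\det D|\le2^N(21\sqrt N)^{N/4}N^{-3N/8}=2^N(21/N)^{N/4}<2^{-N},
\]
a contradiction.
\end{proof}

For a finitely supported random variable $U$, the symbols $\P_s$ and $\E_s$
refer to its law reweighted in proportion to $e^{sU}$.

\begin{lemma}\label{lem:comp}
Let $L$ be large, $T=\log L$, and $g$ as in \eqref{eq:g}. Suppose that
finitely supported random variables $U,U'$ satisfy, for all $s\in[-1,1]$:
\begin{enumerate}
\item[(i)] $|\E e^{zU}-\E e^{zU'}|\le L^{-10}\,\E e^{sU}$ whenever
$z=s+\ii t$ and $|t|\le T$;
\item[(ii)] $\E_s|U|\le L^2$ and $\E_s|U'|\le L^2$;
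\item[(iii)] $\P_s(|U-M|\le2)\ge L^{-2}$ for every median $M$ of $U$
under $\P_s$.
\end{enumerate}
Then $\E g(U'-\tau)=(1+O(L^{-2}))\,\E g(U-\tau)$ for all $\tau\in\R$, with an
absolute implied constant.
\end{lemma}

\begin{proof}
Let $g_s(x)=e^{-sx}g(x)$. Then
\begin{equation}\label{eq:tilt}
\E g(U-\tau)=e^{-s\tau}\,\E e^{sU}\,\E_sg_s(U-\tau),
\end{equation}
and likewise for $U'$. We first choose $s\in[-1,1]$ with
\begin{equation}\label{eq:low}
\E_sg_s(U-\tau)\ge cL^{-2}.
\end{equation}
If $\P_1(U\le\tau)\ge1/2$, take $s=1$, since $g_1\ge0.8$ on $(-\infty,0]$. If
$\P_{-1}(U\le\tau)\le1/2$, take $s=-1$, since $g_{-1}\ge0.8$ on $[0,\infty)$.
Otherwise, by continuity, $\P_s(U\le\tau)=1/2$ for some $s$, and
\eqref{eq:low} follows from (iii).

Let $\chi(t)=\E_se^{\ii tU}-\E_se^{\ii tU'}$. By (i), $|\chi(t)|\le2L^{-10}$
for $|t|\le T$. By (ii), $|\chi(t)|\le2L^2|t|$. Taking the geometric mean,
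$|\chi(t)|\le2L^{-4}|t|^{1/2}$ for $|t|\le T$. For $z=s+\ii t$ with $|s|<1$,
\[
\left|\int g_s(x)e^{-\ii tx}dx\right|
=\left|\frac{2e^{z^2/32}}{1-z^2}\right|\le\frac{3e^{-t^2/32}}{|t|}.
\]
Fourier inversion, with $|\chi|\le2$ for $|t|>T$, now gives
\[
|\E_sg_s(U-\tau)-\E_sg_s(U'-\tau)|
\le C\big(L^{-4}+e^{-T^2/32}\big)=O(L^{-4}).
\]
This bound is uniform in $s\in(-1,1)$, so it extends to $s=\pm1$ by
continuity. By \eqref{eq:low}, the last factors in \eqref{eq:tilt} for $U$
and $U'$ have ratio $1+O(L^{-2})$. By (i) at $t=0$, the middle factors have
ratio $1+O(L^{-10})$.
\end{proof}

\end{document}
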